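# On Sign Consistency of the Elastic Net When $q>n$

Claude

*Autonomous unpublished manuscript*

*Abstract:* The Elastic Net can keep more predictors than there are observations, and Jia and Yu (2010) gave an example in which it recovers $q=50$ relevant predictors from $n=46$ observations. We determine how far this can go when the non-zero coefficients have uniformly random signs. The limit for sign recovery is $q=n+(1+o(1))\,n/\log_2 n$. Beyond it, the probability of sign recovery tends to zero for every design, every set of coefficient magnitudes, and every noise vector, even if an oracle who knows the signs chooses both tuning parameters. For $q\le n+n/\log_2 n$ we construct a design on which the Elastic Net is sign consistent, provided that the noise is Gaussian with fixed variance, the magnitudes lie in $[1,e^{\sqrt n}]$, and the number of predictors $p$ satisfies $\log p=o(n/\log^2 n)$. The negative result follows from a rank bound for threshold maps that fix many vertices of the cube.

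*Key words and phrases:* Elastic Net; Lasso; Lower bound; Model selection consistency; Threshold functions.

## 1. Introduction

A standard reason to prefer the Elastic Net to the Lasso is that the Lasso saturates: when its solution is unique, it has at most $n$ non-zero coefficients. Adding a ridge penalty removes this restriction (Zou and Hastie (2005)). Selecting many variables, however, is easier than getting all of their signs right. In this paper we ask how large a true model the Elastic Net can recover when the design is as favorable as possible.

Let
$$Y=X\beta+\epsilon, \tag{1.1}$$
with $X\in\mathbb R^{n\times p}$. The first $q$ entries of $\beta$ are non-zero and the rest vanish. We write the non-zero part as $\beta_{(1)}=Ws$, where $W=\mathrm{diag}(w_1,\dots,w_q)$ holds the magnitudes $w_j>0$ and $s\in\{-1,1\}^q$ holds the signs. Let $X_{(1)}$ be the first $q$ columns of $X$, and $C_{11}=X_{(1)}^TX_{(1)}/n$. For $\lambda_1\ge0$ and $\lambda_2>0$, the Elastic Net estimate is
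$$\hat\beta(\lambda_1,\lambda_2)=\arg\min_b\ \|Y-Xb\|_2^2+\lambda_2\|b\|_2^2+\lambda_1\|b\|_1. \tag{1.2}$$
The usual rescaling of this estimate does not affect its signs.

For fixed $p$ and $q$, Yuan and Lin (2007) characterized the consistency of (1.2) by a condition analogous to the Irrepresentable Condition of Zhao and Yu (2006). Jia and Yu (2010) called it the Elastic Irrepresentable Condition (EIC) and let $p$ and $q$ grow. Their explicit scaling requires $n\gg q\log(p-q)$, yet their first simulation recovers a model with $q>n$. Further sufficient conditions, for the Elastic Net or its variants, are in Bunea (2008), Hebiri and van de Geer (2011), and Zhu, Adjakossa, Lévy-Leduc, and Ternès (2021).

Known negative results address other questions. Wainwright (2009) found the threshold of the Lasso on Gaussian designs. Ke and Wang (2022) showed that the Elastic Net does not improve the Lasso's phase diagram in a particular correlated model. Ahsen, Challapalli, and Vidyasagar (2017) showed that a constrained Elastic Net needs $n\ge p/4$ for an estimation guarantee that is uniform over signals. The only bound we know of that covers all designs and typical signs comes from the orthant count of Cover (1965). It rules out $q\ge(2+c)n$ for fixed $c>0$; see Section 3.

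We take $s$ uniformly distributed, as Candès and Plan (2009) do for the Lasso, and keep the support fixed. We show that the largest $q$ for which some design allows sign consistency is
$$q=n+\frac{n}{\log_2n}+O\!\left(\frac{n\log\log n}{\log^2n}\right). \tag{1.3}$$
Here and below, $\log$ without a subscript is the natural logarithm. The impossibility half assumes nothing about eigenvalues, normalization, signal strength, or the range of the tuning parameters.

The proof also answers a question about linear threshold decoding. Recovering *every* vector in $\{-1,1\}^q$ from a linear encoding, with one threshold unit per bit, needs dimension $q$ (Uselis, Dittadi, and Oh (2026)). For sparse inputs, Garg, Kleinberg, and Peng (2026) give worst-case bounds, and Li et al. (2026) give sharp thresholds for Gaussian encodings. We show that the best encoding of *most* vectors in $\{-1,1\}^q$ saves $(1+o(1))q/\log_2q$ dimensions.

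Section 2 states the main results, and Section 3 compares them with the limit for the Lasso. Section 4 gives two examples, and Section 5 concludes. The Appendix contains the longer proofs.

## 2. Limits of Model Selection Consistency

**Definition 1.** *The pair $(\lambda_1,\lambda_2)$ **recovers the signs** if $\mathrm{sign}(\hat\beta(\lambda_1,\lambda_2))=\mathrm{sign}(\beta)$ in all $p$ coordinates, where $\mathrm{sign}(0)=0$. Given $X$, $W$, and $\epsilon$, the vector $s$ is **recoverable** if some $\lambda_1\ge0$, $\lambda_2>0$ recovers the signs.*

Sign consistency under any tuning rule, data-dependent or not, requires $s$ to be recoverable with probability tending to 1.

Let $G=X_{(1)}^TX_{(1)}$. By the KKT conditions (Jia and Yu (2010, Lemma 1)), the signs are recovered if and only if
$$\tilde\beta=(G+\lambda_2I)^{-1}\Big(GWs+X_{(1)}^T\epsilon-\frac{\lambda_1}{2}s\Big) \tag{2.1}$$
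has sign $s$ and $|2X_j^T(Y-X_{(1)}\tilde\beta)|\le\lambda_1$ for all $j>q$.

**Theorem 1.** *There is an absolute constant $n_0$ with the following property. Suppose that $n\ge n_0$ and*
$$q\ \ge\ n+\frac{n}{\log_2n-201\log_2\log n}. \tag{2.2}$$
*Then, for every $p\ge q$ and every $X$, $W$, and $\epsilon$, the proportion of recoverable $s\in\{-1,1\}^q$ is at most $\exp(-\log^2q)$.*

By conditioning, the same bound holds when $(X,W,\epsilon)$ is random and independent of $s$. The next result shows that the term $n/\log_2n$ is sharp, including its constant.

**Theorem 2.** *Let $n$ be sufficiently large, $q\le n+n/\log_2n$, $p\ge q$, and $1\le w_j\le e^{\sqrt n}$. Put $b=\lfloor\log_2n\rfloor$. There is a design $X$, depending on $W$ but not on $s$, whose columns have norm $\sqrt n$ and for which the following holds. If $s$ is uniform and $\epsilon\sim N(0,\sigma^2I)$ is independent of $s$, then $\lambda_1=n/(2b)$, $\lambda_2=n$ recovers the signs with probability at least*
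$$1-\frac8b-2p\exp\Big(-\frac{n}{32\sigma^2b^2}\Big).$$

Theorem 2 is proved in the Appendix. The relevant predictors form blocks of size $b$, and the columns in each block sum to zero. Each block saves one dimension, and it causes trouble only if all its coefficients have the same sign. The irrelevant columns are orthogonal to the relevant ones, so EIC holds.

For fixed $\sigma$, this gives consistency whenever $\log p=o(n/\log^2n)$. Thus $q\log(p-q)$ can be as large as $n^{2-o(1)}$. The scaling of Jia and Yu (2010) comes from bounding $\|(C_{11}+\lambda_2I/n)^{-1}s\|_\infty$ by a multiple of $\sqrt q$. For the block design this norm is at most 1.

Theorem 1 rests on the following statement about threshold maps.

**Theorem 3.** *Fix an integer $\nu\ge1$, let $q\ge q_0(\nu)$, and put $L=\log_2q-200\log_2\log q$. Let $H(\theta)\in\mathbb R^{q\times q}$ and $c(\theta)\in\mathbb R^q$ have entries that are polynomials of degree at most $q^\nu$ in $\theta\in\mathbb R^\nu$. Suppose that $\dim\ker H(\theta)\ge q/L$ for all $\theta$ in a set $\Theta$. Then, for $s$ uniform on $\{-1,1\}^q$,*
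$$P\big[\mathrm{sign}(H(\theta)s+c(\theta))=s\ \text{ for some }\theta\in\Theta\big]\le\exp(-\log^2q).$$

The proof is in the Appendix. The idea is that the kernel contains many vectors $v$ with $\|v\|_\infty=1$ and $\|v\|_2^2\le L+1$. Random sign vectors with means $v$ and $-v$ always differ in a coordinate where $|v_j|=1$, but their images under $H$ have the same mean. Making a uniform vector look as if it had mean $v$ costs at most about $L$ bits. So, when $2^L$ is much smaller than $q$, a uniform $s$ already imitates many kernel vectors. Most of the work is to deduce from this that some sign is wrong for every $\theta$, although the entries of $H(\theta)s+c(\theta)$ may be arbitrarily close to zero.

*Proof of Theorem 1.* Put $t=\lambda_1/(2\lambda_2)$. From (2.1),
$$\tilde\beta+ts=(G+\lambda_2I)^{-1}\big[G(W+tI)s+X_{(1)}^T\epsilon\big]. \tag{2.3}$$
If $\tilde\beta$ has sign $s$, so does (2.3). Multiplying by $\det(G+\lambda_2I)>0$ gives $\mathrm{sign}(Hs+c)=s$, where
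$$H=\mathrm{adj}(G+\lambda_2I)\,G\,(W+tI),\qquad c=\mathrm{adj}(G+\lambda_2I)X_{(1)}^T\epsilon .$$
These are polynomials of degree at most $q$ in $\theta=(t,\lambda_2)$, and $\mathrm{rank}\,H\le n$. For large $n$ and $q\ge n$, we have $L-1\ge\log_2n-201\log_2\log n>0$. Hence (2.2) gives $q\ge nL/(L-1)$, that is, $q-n\ge q/L$. Apply Theorem 3 with $\nu=2$. □

For many random designs, the signs need not be random.

**Corollary 1.** *Suppose that the law of $X$ is unchanged when any one relevant column is multiplied by $-1$, and that $\epsilon$ is independent of $X$. If $n\ge n_0$ and (2.2) holds, then for every fixed $\beta$ with $q$ non-zero entries, the probability that some tuning recovers the signs is at most $\exp(-\log^2q)$.*

*Proof.* Changing the signs of both $X_j$ and $\beta_j$ preserves $Y$ and changes the sign of $\hat\beta_j$. So the probability is the same for all $s$. Average over $s$ and use Theorem 1. □

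**Corollary 2.** *Let $r(q)$ be the least rank of a matrix $H$ such that, for some $c$, $\mathrm{sign}(Hs+c)=s$ for at least half of all $s\in\{-1,1\}^q$. Then*
$$r(q)=q-\frac{q}{\log_2q}+O\Big(\frac{q\log\log q}{\log^2q}\Big).$$

*Proof.* Theorem 3 with constant $H$ and $c$ gives $r(q)>q-q/L$. Conversely, take $\lfloor q/b\rfloor$ disjoint blocks of size $b=\lfloor\log_2q\rfloor$. Let $H$ subtract the mean within each block and leave the other coordinates unchanged. Its rank is $q-\lfloor q/b\rfloor$. We have $\mathrm{sign}(Hs)=s$ unless $s$ is constant on a block, which has probability at most $4/b$. □

## 3. Comparison with Lasso

Two classical counting arguments put (1.3) in context.

**Proposition 1.** *Let $q>n$, and fix $X$, $W$, and $\epsilon$.*

*(a) At most $2^n$ vectors $s$ have their signs recovered by a Lasso solution with $\lambda_1>0$.*

*(b) At most $2\sum_{k<n}\binom{q-1}{k}$ vectors $s$ are recoverable by the Elastic Net.*

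*Proof.* For the Lasso, the KKT conditions put $s$ in the row space of $X_{(1)}$. A vector in that space is determined by a fixed set of at most $n$ coordinates, which gives (a) (Odlyzko (1988)). For the Elastic Net, (2.3) is a vector in the same space with sign $s$. The number of open orthants met by a subspace of dimension at most $n$ is bounded as in (b) (Cover (1965)). □

By (a), the Lasso cannot be sign consistent under random signs once $q>n$. Part (b) leaves room for the Elastic Net to reach about $2n$. Other convex methods do reach that size. For a Gaussian design with $p=q\le(2-c)n$ and no noise, a vector of $\pm1$'s is, with high probability, the only solution of the linear equations in $[-1,1]^q$ (Donoho and Tanner (2010); Mangasarian and Recht (2011)).

Thus the limit (1.3) is caused neither by a lack of information nor by convexity. It comes from the quadratic penalty, which makes (2.3) affine in $s$. Over the best designs, that penalty increases the recoverable model size by the factor $1+(1+o(1))/\log_2n$.

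## 4. Examples

**Example 1.** Take $n=46$, $q=50$, $p=52$, $\sigma=0.04$, and $W=I$, the values in the first simulation of Jia and Yu (2010). Use the block design with five blocks of size $b=10$. It has $\mathrm{rank}\,X_{(1)}=45$, which leaves one direction for the irrelevant columns. By Lemma 1 in the Appendix, $\lambda_1=2.3$ and $\lambda_2=46$ recover random signs with probability at least
$$1-5\cdot2^{-9}-50e^{-46/1.28}-4e^{-46/5.12}>0.989 .$$

**Example 2.** Let $W=I$, and let all $q$ relevant columns equal one vector $x$ of norm $\sqrt n$, with the irrelevant columns orthogonal to $x$. Take $\lambda_1=\lambda_2=n$, and suppose that $|X_j^T\epsilon|<n/2$ for all $j$. The irrelevant coefficients are estimated as zero, and each relevant coefficient as
$$\mathrm{sign}(x^TY)\,\frac{(|x^TY|-n/2)_+}{n(q+1)} .$$
Whatever the size of $q$, the two constant sign vectors are recovered. The support is also correct whenever $\sum_js_j\ne0$, although the signs are wrong for every non-constant $s$. So Theorem 1 cannot be extended from most sign vectors to all of them, or from signed to unsigned selection.

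## 5. Conclusion

Under uniformly random signs, the Elastic Net can be sign consistent with more relevant predictors than observations, but the largest possible excess is $(1+o(1))n/\log_2n$. A block design with fixed tuning attains it under the conditions of Theorem 2. No other design or tuning rule improves the leading term. Theorem 1 is asymptotic: we have not optimized the constant 201, and $n_0$ is very large. The exact size of the remainder in (1.3) remains open.

## Appendix: Proofs

**Lemma 1.** *Let $b\ge2$ and all $w_j\ge1$. Suppose that $\{1,\dots,q\}$ contains $K>q-n$ disjoint blocks of size $b$, within each of which the $w_j$ differ by a factor of at most $1+1/b$. Then there is a design with columns of norm $\sqrt n$ such that, for $s$, $\epsilon$, $\lambda_1$, $\lambda_2$ as in Theorem 2, sign recovery fails with probability at most*
$$K2^{1-b}+q\,e^{-n/(8\sigma^2b^2)}+2(p-q)\,e^{-n/(32\sigma^2b^2)}.$$

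*Proof.* Let $a=b/(b-1)$, and let $A$ be the $b\times b$ matrix with all entries $1/b$. Take $C_{11}$ block diagonal, equal to $a(I-A)$ on each block and to the identity on the remaining coordinates. It is non-negative definite with unit diagonal, and has rank $q-K<n$. So we can realize it as $X_{(1)}^TX_{(1)}/n$ and choose the irrelevant columns orthogonal to $X_{(1)}$. Now (2.1) reads
$$\tilde\beta=(C_{11}+I)^{-1}\Big(C_{11}\beta_{(1)}-\frac{s}{4b}+\frac{X_{(1)}^T\epsilon}{n}\Big).$$

Except with probability at most $K2^{1-b}$, every block contains both signs. Fix such an $s$. In a block with smallest magnitude $u\ge1$ and mean coefficient $\bar\beta$,
$$s_j(\beta_j-\bar\beta)\ \ge\ u-\frac{(b-1)(1+1/b)u-u}{b}\ \ge\ \frac1b .$$
On a block, $(C_{11}+I)^{-1}C_{11}=\frac{a}{a+1}(I-A)$, and $(C_{11}+I)^{-1}=(I+aA)/(a+1)$ is a stochastic matrix. Hence $s_jE\tilde\beta_j\ge1/(2b)-1/(4b)=1/(4b)$. Outside the blocks, $s_jE\tilde\beta_j=(w_j-1/(4b))/2\ge1/(4b)$ as well.

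Each $\tilde\beta_j$ has variance at most $\sigma^2/(4n)$, because $x/(1+x)^2\le1/4$ for $x\ge0$. The condition for $j>q$ is $|X_j^T\epsilon|\le n/(4b)$. Gaussian tail bounds finish the proof. □

**Proof of Theorem 2.** Sort the $w_j$ into the intervals $[(1+1/b)^m,(1+1/b)^{m+1})$. At most $1+2b\sqrt n$ intervals are occupied. Forming as many blocks as possible in each gives $K\ge q/b-1-2b\sqrt n$. Since $q\le n(1+1/b)$,
$$q-K\le n(1-b^{-2})+1+2b\sqrt n\le n-\frac{n}{2b^2}$$
for large $n$. Also $K2^{1-b}\le(2n/b)(4/n)=8/b$. Apply Lemma 1. □

The proof of Theorem 3 uses four known results. From now on $\|\cdot\|$ is the Euclidean norm, $x_J$ is the restriction of $x$ to a set $J$, and $\Omega=\{-1,1\}^q$ carries the uniform measure. The constants $C_0,c_0>0$ are absolute.

**(F1)** (Warren (1968); Pollack and Roy (1993).) Any $N$ polynomials of degree at most $D\ge1$ in $r$ real variables take at most $(C_0ND)^r$ sign patterns in $\{-1,0,1\}^N$.

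**(F2)** (Talagrand (1995).) For non-empty $A\subset\Omega$, $\ P(A)\,P[\mathrm{dist}(s,\mathrm{conv}A)\ge t]\le e^{-t^2/16}$.

**(F3)** (Rudelson and Vershynin (2013).) If $Q$ is an orthogonal projection of rank $r$, $z$ is fixed, and $s$ is a uniform sign vector, then $P[\|Qs-z\|<\sqrt r/2]\le2e^{-c_0r}$.

**(F4)** (Haussler and Welzl (1987); Blumer et al. (1989).) Suppose that a class of subsets of a finite probability space cuts out at most $K$ subsets from any $2m$ points, where $m\ge8/\gamma$. The probability that $m$ i.i.d. points all miss some member of measure greater than $\gamma$ is at most $2K2^{-\gamma m/2}$.

We also need to keep track of dependence on $\theta$. Constants in $O(\cdot)$ depend only on $\nu$. Call an array of $q^{O(1)}$ functions of $\theta$ *tame* if there are $q^{O(1)}$ polynomials of degree $q^{O(1)}$ such that, on each set where these polynomials have prescribed signs, every function in the array is a ratio of polynomials of degree $q^{O(1)}$. No bound on the coefficients is imposed. By (F1) there are $q^{O(1)}$ such sets. Piecewise rational structure of this kind was used for tuning the Elastic Net by Balcan et al. (2022).

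Tameness is preserved by a bounded number of matrix sums, matrix products, and selections made by comparing entries. It is also preserved by the Moore–Penrose inverse. Indeed, $A^+=\lim_{x\downarrow0}(A^TA+xI)^{-1}A^T$. If $x^k$ is the lowest power present in $\det(A^TA+xI)$, this limit is the ratio of the coefficients of $x^k$ in $\mathrm{adj}(A^TA+xI)A^T$ and in that determinant. In particular, projections onto kernels and minimum-norm regression coefficients are tame.

Suppose a tame array is bounded by $q^{O(1)}$ on some parameter set. Comparing its entries with a fine grid and using (F1), we can split that set into $q^{O(1)}$ parts on which every entry varies by at most $q^{-3}$. We call this *discretizing* the array. It applies also to $h/\|h\|$ for a tame vector $h$, with $0/0=0$, since the functions $\mathrm{sign}(h_j)h_j^2/\|h\|^2$ are tame.

**Proof of Theorem 3.** Throughout, $q$ is large and
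$$\ell=\log q,\quad R=\lceil\ell^3\rceil,\quad M=\lceil\ell^{12}\rceil,\quad\delta=M^{-5},\quad\kappa=\frac1{10\ell},\quad\rho=\frac{\ell^4}{q}.$$
Note that $2^L=q\ell^{-200}$ and $L+1\le2\ell$. Write $f(\theta,s)=H(\theta)s+c(\theta)$.

### 1. Analysis of the kernel

Let $\Pi(\theta)$ be the orthogonal projection onto $\ker H(\theta)$. Discretize it, and replace $\Theta$ by one of the $q^{O(1)}$ parts. There is then a fixed projection $\Pi$, of rank at least $q/L$, within operator distance $1/q$ of every $\Pi(\theta)$.

Let $A$ be the set of $s$ with $\mathrm{sign}f(\theta,s)=s$ for some $\theta$ in this part, and choose one such $\theta(s)$ for each $s\in A$. It suffices to show that $P(A)<e^{-2\ell^2}$. Suppose instead that
$$P(A)\ge e^{-2\ell^2}. \tag{1}$$

Let $\mathcal I=\{i:\Pi_{ii}\ge1/(L+1)\}$. Then $\sum_{i\in\mathcal I}\Pi_{ii}\ge q/L-q/(L+1)\ge q/(L+1)^2$. Let $\mu$ be the distribution on $\mathcal I$ proportional to $\Pi_{ii}$, and write $E_i$ for its expectation. Put
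$$v^i=\Pi e_i/\|\Pi e_i\|_\infty,$$
where $e_i$ is the $i$th coordinate vector. We have $\|\Pi e_i\|^2=\Pi_{ii}\le\|\Pi e_i\|_\infty$ and $\sum_i(g\cdot\Pi e_i)^2\le\|g\|^2$. Therefore, for every fixed $g$,
$$\|v^i\|_\infty=1,\qquad\|v^i\|^2\le L+1,\qquad E_i(g\cdot v^i)^2\le\frac{(L+1)^3}{q}\|g\|^2\le\rho\|g\|^2. \tag{2}$$
In particular $E_i(v^i_j)^2\le\rho$. By the Cauchy–Schwarz inequality,
$$E_i\Big(\sum_j|g_j|(v^i_j)^2\Big)^2\le2\ell\rho\|g\|^2. \tag{3}$$

Define
$$J_i=\{j:|v^i_j|>\delta\},\qquad N_i=\{j:|v^i_j|>1-\kappa\},$$
so that $|J_i|\le2\ell/\delta^2$ and $|N_i|\le3\ell$. Let $\bar v^i$ be $v^i$ with its entries truncated to $[-1+\kappa,1-\kappa]$. We omit $i$ when it is clear.

### 2. Analysis of planting

A *move* $\omega=(i,\eta,x,U)$ is drawn as follows. First draw $i\sim\mu$. Then draw, independently,

- a uniform sign $\eta$;
- a vector $x\in\{-1,1\}^{J_i}$ with independent entries of means $\bar v_j$;
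- a set $U$ that contains each $j\notin J_i$ independently with probability $|v_j|$.

The move acts on $s\in\Omega$ by overwriting $s_j$ with $\eta x_j$ for $j\in J_i$, and with $\eta\,\mathrm{sign}(v_j)$ for $j\in U$.

Let $s^0$ be uniform, and let $\omega_1,\dots,\omega_M$ be moves, all independent. For $C\subset\{1,\dots,M\}$, let $s^C$ be the result of applying the moves in $C$ to $s^0$ in increasing order. Write $s^*$ for the result of all $M$ moves.

**Lemma 2.** *For every $A'\subset\Omega$, $\ P[s^*\in A']\ge P(A')/4-Me^{-\ell^4}$.*

*Proof.* Given $(i,\eta)$, one move turns the uniform law into the product law with mean $\eta\bar v$. This law has density $\Lambda(s)=\prod_j(1+\eta\bar v_js_j)$. Let $Z=E_{i,\eta}\Lambda$. We claim that
$$P[Z(s)<1-1/M]\le e^{-\ell^4}. \tag{4}$$
Given (4), every $\phi:\Omega\to[0,1]$ satisfies $E[Z\phi]\ge(1-1/M)E\phi-e^{-\ell^4}$. The left side is the uniform mean of the $[0,1]$-valued function obtained by averaging $\phi$ over one move. Iterating $M$ times from $\phi=1_{A'}$ proves the lemma.

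To prove (4) we combine a truncated second moment with a gradient bound and concentration. The last step is a device of Talagrand for partition functions; see Carmona and Hu (2002).

First, for $|t|\le1$,
$$\tfrac12\big[(1+t)^{5/4}+(1-t)^{5/4}\big]\le2^{t^2/4}. \tag{5}$$
To see this, note that the left side is a power series in $z=t^2$ with non-negative coefficients. So it is at most $1+\frac5{32}z+(2^{1/4}-\frac{37}{32})z^2$. Subtracting this quadratic from $2^{z/4}$ gives a function that vanishes at 0 and 1 and has second derivative below $0.036-0.065$ on $[0,1]$. It is therefore non-negative there.

By (2) and (5), $E_s\Lambda^{5/4}\le2^{(L+1)/4}$. Put $\Gamma=2^{L+1}M^{12}\le3q\ell^{-56}$ and $\Lambda^\circ=\Lambda1\{\Lambda\le\Gamma\}$. Then $E_s\Lambda^\circ\ge1-M^{-3}$.

Let $u_j=\mathrm{artanh}\,\bar v_j$. Both $|u_j-v_j|$ and $|\bar v_j-v_j|$ are at most $\ell v_j^2$. By (2) and (3), each of $z=u$ and $z=\bar v$ satisfies $\|z\|^2\le\ell^4$ and $E_i(g\cdot z)^2\le\ell^4\rho\|g\|^2$. With primes denoting an independent copy of $(i,\eta)$, this gives
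$$E(u\cdot u')^2\le\ell^{12}/q,\qquad E(\bar v\cdot\bar v')^2\le\ell^{12}/q .$$
Moreover,
$$E_s[\Lambda^\circ\Lambda^{\circ\prime}]\le\min\big(\Gamma,e^{|\bar v\cdot\bar v'|}\big)\le1+\xi,\qquad\text{where }\ \xi=2|\bar v\cdot\bar v'|+\Gamma(\bar v\cdot\bar v')^2,$$
and $E\xi\le4\ell^{-44}$. Define $Z^\circ=E_{i,\eta}\Lambda^\circ$ and $D=E_{i,\eta}[\eta u\Lambda^\circ]$. Then
$$E_s(Z^\circ-1)^2\le E\xi+2M^{-3}\le3M^{-3},\qquad E_s\|D\|^2\le E|u\cdot u'|+\ell^4E\xi\le M^{-3}.$$
So at least half of all $s$ satisfy $Z^\circ(s)\ge1-1/(2M)$ and $\|D(s)\|\le M^{-5/4}$.

Take such an $s$. For any $s'\in\Omega$ we have $\Lambda(s')=\Lambda(s)e^{\eta u\cdot(s'-s)}$, and hence
$$Z(s')\ge Z^\circ(s)+D(s)\cdot(s'-s).$$
Thus $D(s)\cdot(s-s')\ge1/(2M)$ for all $s'$ in $\{Z<1-1/M\}$, and so for all $s'$ in its convex hull. The distance from $s$ to that hull is at least $M^{1/4}/2\ge\ell^3/2$. Now (F2) gives (4). □

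### 3. Analysis of ties

Let $T$ be a list of $R$ elements of $\mathcal I$. Put $B=\bigcup_{i\in T}J_i$ and $N(T)=\bigcup_{i\in T}N_i$. For $\theta\in\Theta$ and $i\in\mathcal I$, let $\hat v$ be the projection of $v^i$ onto $\{z\in\ker H(\theta):z_B=0\}$. This space has codimension at most $|B|$ in $\ker H(\theta)$, so (2) gives
$$E_i\|\hat v-v^i\|^2\le2\ell/q^2+\rho|B| .$$
Call $i$ *regular* if $\|\hat v-v^i\|\le q^{-1/4}$. For each $T$ and $\theta$, Markov's inequality gives
$$\mu\{i\text{ is not regular}\}\le q^{-1/3}. \tag{6}$$

Let $i$ be regular. Then $J_i\cap B=\emptyset$. Put $\tilde v=\hat v/\|\hat v\|_\infty$, so that $\|\tilde v-v^i\|\le q^{-1/5}$. Let $\pi$ be the first coordinate with $|\tilde v_\pi|=1$, and let $\tau=\tilde v_\pi$. Note that $\pi\in N_i$.

Let $F$ be the complement of $B\cup J_i$, and let $H_r$ denote row $r$ of $H(\theta)$. Regress $H_\pi$ on the rows $H_r$, $r\in N(T)$, using only the coordinates in $F$. With $a$ the minimum-norm vector of least squares coefficients, put
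$$h=H_\pi-\sum_{r\in N(T)}a_rH_r,\qquad d_i=\|h_F\|,\qquad g_i=h_F/d_i .$$
We extend $g_i$ by zero outside $F$. We set $g_i=0$ if $d_i=0$ or if $i$ is not regular. Since $h\cdot\tilde v=0$ and $\tilde v_B=0$,
$$h_{J_i}\cdot\tilde v_{J_i}+d_i\,g_i\cdot\tilde v=0. \tag{7}$$

For $\zeta\in\mathbb R^{N(T)}$ and $s\in\Omega$, define
$$y_i(\theta,\zeta,s)=c_\pi+a\cdot(\zeta-c_{N(T)})+\sum_{j\notin J_i}h_js_j .$$
Then
$$f_\pi(\theta,s)=y_i(\theta,\zeta,s)+h_{J_i}\cdot s_{J_i}\qquad\text{when }\zeta=f(\theta,s)_{N(T)}. \tag{8}$$
For fixed $T$, the regularity indicators and the quantities $\tilde v,\pi,\tau,a,h,d_i^2$, over all $i$, form a tame array. (Set them to zero for $i$ not regular.)

Call a regular $i$ *tied* at $(\theta,s)$ if $|y_i|<d_i/R$ for the $\zeta$ in (8), and *untied* otherwise. In particular, $i$ is untied if $d_i=0$. The next lemma says that the choice of $\theta$ cannot create too many ties.

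**Lemma 3.** *There are a list $T$ and a set $A'\subset A$ with $P(A')\ge P(A)/(8R)$ such that, for every $s\in A'$,*
$$\mu\{i\text{ is regular and untied at }(\theta(s),s)\}\ge1/(8R).$$

*Proof.* Fix a list $(i_0,\dots,i_R)$. Apply the construction to each member $i_m$, with the other $R$ members as $T$. The set $F$ is the same for all members. We first show that, for uniform $s$,
$$P[\text{for some }\theta\text{, all members are regular and tied}]\le q^{O(1)}e^{-c_0R}. \tag{9}$$

Condition on the coordinates of $s$ outside $F$. Let $r_m$ be the restriction to $F$ of the row $H_\pi$ belonging to $i_m$. By (8), $y_{i_m}=r_m\cdot s_F+t_m$, where $r_m$ and $t_m$ are tame and do not depend on $s_F$.

The regression for $i_m$ includes all the other $r_{m'}$. So the distance from $r_m$ to their span is at least $d_{i_m}$. If all members are tied, every $d_{i_m}$ is positive. The $r_m$ are then linearly independent, and their dual basis in their span satisfies $\|r_m^*\|\le1/d_{i_m}$. Let $Q$ be the projection onto this span, and let $z=-\sum_mt_mr_m^*$. Then
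$$\|Qs_F-z\|=\Big\|\sum_my_{i_m}r_m^*\Big\|\le\frac{R+1}{R}\le2 .$$
This forces $\|z\|\le\sqrt q+2$.

Discretize the tame pair $(Q,z)$ on the set of $\theta$ for which all members are regular, all $d_{i_m}>0$, and $\|z\|\le\sqrt q+2$. This set does not depend on $s_F$. The event in (9) implies that $\|Qs_F-z\|\le3$ for one of $q^{O(1)}$ fixed pairs with $\mathrm{rank}\,Q=R+1$. Now (F3) gives (9).

Next draw $s$ uniformly from $A$, set $\theta=\theta(s)$, and draw the members from $\mu$, independently of each other and of $s$. By (6), all members are regular with probability $1-o(1)$. By (1) and (9), all are regular and tied with probability $o(1)$. By symmetry, $i_0$ is regular and untied with probability at least $1/(4R)$.

Fix $T=(i_1,\dots,i_R)$ for which this bound holds conditionally. The $\mu$-measure in the lemma lies in $[0,1]$ and has mean at least $1/(4R)$ over $A$. So it is at least $1/(8R)$ on a proportion at least $1/(8R)$ of $A$. □

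We keep this $T$ and $A'$ for the rest of the proof.

### 4. Analysis of interference

We show that, apart from a few exceptions, each move has little effect on rows other than its own.

**Lemma 4.** *With probability at least $1-e^{-\ell^3}$, for every $\theta\in\Theta$ there is a set $C\subset\{1,\dots,M\}$ with $|C|\le3R$ such that*

*(a) $s^*$ and $s^C$ agree on $B$;*

*(b) $E_i|g_i\cdot(s^*-s^C)|\le q^{-1/20}$;*

*(c) for every move $\omega_k=(i,\eta,x,U)$ with $k\notin C$, we have $s^*_{J_i}=\eta x$ and $|g_i\cdot(s^*-s^C-\eta v^i)|\le1/(4R)$.*

*Proof.* Discretize $(g_i)_{i\in\mathcal I}$, and first fix one representative $\theta$. By Hoeffding's inequality, except with probability $2q^2e^{-\ell^4/2}$, for all $i,i'\in\mathcal I$,
$$\Big|\sum_{j\notin J_{i'}}g_{ij}|v^{i'}_j|s^0_j\Big|\le\ell^2\Big(\sum_{j\notin J_{i'}}g_{ij}^2(v^{i'}_j)^2\Big)^{1/2}. \tag{10}$$
Fix such an $s^0$.

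Consider one move $(i',\eta,x,U)$. Let $v=v^{i'}$, let $S=J_{i'}\cup U$, and let $\Delta$ be the change that this move alone makes to $s^0$. Given $(i',\eta)$, the $\Delta_j$ with $j\notin J_{i'}$ are independent. They have mean $\eta v_j-|v_j|s^0_j$ and variance at most $4|v_j|$. Since $g_{i'}$ vanishes on $J_{i'}$, (10) gives
$$E\big(g_{i'}\cdot(\Delta-\eta v)\big)^2\le\ell^4\delta^2+4\delta\le5\delta. \tag{11}$$
For fixed $i$, (2), (3), and (10) give
$$E|g_i\cdot\Delta|\le E|g_i\cdot v|+3E\sum_{j\in J_{i'}}|g_{ij}|+\ell^2\rho^{1/2}+2\rho^{1/4}\le q^{-1/5}. \tag{12}$$

Given $i'$, coordinate $j$ lies in $S$ with probability at most $|v_j|/\delta$. Let $S'$ be a fixed set with $|S'|\le q^{2/3}$. For $i$ either fixed or equal to $i'$,
$$E\sum_{j\in S\cap S'}|g_{ij}|\le\delta^{-1}E\|v_{S'}\|\le\delta^{-1}(\rho|S'|)^{1/2}\le q^{-1/7}. \tag{13}$$
Also,
$$P[J_{i'}\cap S'\ne\emptyset]+P[S\cap B\ne\emptyset]\le|S'|\rho/\delta^2+|B|\rho^{1/2}/\delta\le q^{-1/7}. \tag{14}$$

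Write $i_k,\eta_k,S_k,\Delta_k$ for the quantities belonging to $\omega_k$, and put
$$\psi_{kr}(i)=\sum_{j\in S_k\cap S_r}|g_{ij}|,\qquad\varphi_{kr}(i)=\psi_{kr}(i)+|g_i\cdot\Delta_k| .$$
Call a triple $(k,m,r)$ with $k\notin\{m,r\}$ *bad* if $|S_r|\le q^{2/3}$ and at least one of the following fails:
$$S_k\cap B=\emptyset,\qquad J_{i_k}\cap S_r=\emptyset,\qquad|g_{i_k}\cdot(\Delta_k-\eta_kv^{i_k})|\le\frac1{8R},$$
$$\max\big\{\psi_{kr}(i_k),\ \varphi_{kr}(i_m),\ E_i\varphi_{kr}(i)\big\}\le q^{-1/10}.$$
Condition on all moves except $\omega_k$. By (11)–(14) and Markov's inequality, the triple is bad with probability at most $320R^2\delta+q^{-1/30}\le M^{-4}$.

We build $C$ greedily, in the manner of Erdős and Tetali (1990). Start with $C=\emptyset$. While there is a bad triple with $k\notin C$, add $k$, $m$, and $r$ to $C$.

If this lasts $R$ steps, there is a sequence of $R$ bad triples in which the first entry of each appears in no earlier triple. Integrating out the corresponding moves in reverse order shows that a given sequence has probability at most $M^{-4R}$. There are at most $M^{3R}$ sequences. So, except with probability $M^{-R}$, the process stops with $|C|\le3R$.

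Given $i$, the set $U$ has expected size at most $\|v^i\|_1\le(2\ell q)^{1/2}$. By Chernoff's bound, all $|S_r|\le q^{2/3}$ except with probability $Me^{-q^{2/3}/2}$. On these events, the conditions above hold for every triple with $k\notin C$. This gives (a) and the first assertion of (c).

The $j$th entry of $s^*-s^C-\sum_{k\notin C}\Delta_k$ vanishes unless $j\in S_k\cap S_r$ for some $k\notin C$ and $r\ne k$. Its absolute value is at most four times the number of such pairs $(k,r)$. Therefore
$$E_i|g_i\cdot(s^*-s^C)|\le4M^2q^{-1/10},$$
and, for $m\notin C$,
$$|g_{i_m}\cdot(s^*-s^C-\eta_mv^{i_m})|\le\frac1{8R}+4M^2q^{-1/10}.$$
Passing to another $\theta$ in the same part changes the left sides by at most $1/q$. A union bound over the $q^{O(1)}$ parts completes the proof. □

### 5. Finding a wrong sign

Call a move $(i,\eta,x,U)$ *fatal* for $(\theta,\zeta,s)$ if $i$ is regular and both of the following hold:
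$$x_\pi=\tau\quad\text{and}\quad\tau\,h_{J_i}\cdot(x-\tilde v_{J_i})\le0, \tag{15}$$
$$\tau\eta\,y_i(\theta,\zeta,s)\le-d_i/(2R). \tag{16}$$

**Lemma 5.** *For each $\theta$ and each regular $i$, (15) has probability at least $\ell^{-3}$ over $x$.*

*Proof.* Write $N=N_i$ and $x^0=\mathrm{sign}(v_N)=\mathrm{sign}(\tilde v_N)$. For $j\in N\setminus\{\pi\}$, let $x^j$ be $x^0$ with entry $j$ reversed, and give it weight $(1-|\tilde v_j|)/2\le\kappa$. These weights sum to less than 1. Giving the remaining weight to $x^0$ expresses $\tilde v_N$ as a convex combination of these vectors.

Hence one of them, say $x'$, satisfies $\tau h_N\cdot(x'-\tilde v_N)\le0$. It has $x'_\pi=\tau$, and
$$P[x_N=x']\ge(\kappa/2)(1-\kappa/2)^{3\ell}\ge\kappa/4 .$$

Now let $V=\tau\sum_{j\in J_i\setminus N}h_j(x_j-\tilde v_j)$. Suppose first that these $x_j$ have means $\tilde v_j$. Their variances are at least $\kappa/2$, so $EV=0$ and $EV^4\le(3+8/\kappa)(EV^2)^2$. Unless $V\equiv0$, the Cauchy–Schwarz and Hölder inequalities give
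$$P[V\le0]\ge\frac{(E|V|)^2}{4EV^2}\ge\frac{(EV^2)^2}{4EV^4}\ge\frac{\kappa}{44}.$$
Restoring the true means $v_j$ changes this probability by at most $|J_i|q^{-1/5}=o(\kappa)$. By independence, (15) has probability at least $\kappa^2/200\ge\ell^{-3}$. □

**Lemma 6.** *With probability at least $1-e^{-\ell^3}$, the following holds for all $\theta$, all $\zeta$, and all $C$ with $|C|\le3R$. If*
$$\mu\{i\text{ regular}:\ |y_i(\theta,\zeta,s^C)|\ge d_i/(2R)\}\ge1/(16R), \tag{17}$$
*then some $\omega_k$ with $k\notin C$ is fatal for $(\theta,\zeta,s^C)$.*

*Proof.* Fix $C$, and condition on $s^0$ and the moves in $C$. This fixes $s^C$ and leaves at least $M/2$ i.i.d. moves. Under (17), Lemma 5 and the independence of $\eta$ show that the fatal moves have probability at least $1/(32R\ell^3)$.

By tameness, $\Theta$ splits into $q^{O(1)}$ sets on each of which the fatality of a given move is decided by the signs of $O(1)$ polynomials in $(\theta,\zeta)$ of degree $q^{O(1)}$. Here we write (16) as $\tau\eta y_i\le0$ and $4R^2y_i^2\ge d_i^2$. There are at most $\nu+3\ell R$ variables. By (F1), the sets of fatal moves cut out at most $e^{O(\ell^5)}$ subsets from any $2M$ moves.

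Apply (F4) with $\gamma=1/(40R\ell^3)$. Since $\gamma M$ is of order $\ell^6$, the conclusion fails for this $C$ with probability at most $e^{-\ell^5}$. There are at most $(M+1)^{3R}\le e^{\ell^4}$ sets $C$. □

We can now finish the proof of Theorem 3. Suppose that the events of Lemmas 4 and 6 hold and that $s^*\in A'$. Take $\theta=\theta(s^*)$, $\zeta=f(\theta,s^*)_{N(T)}$, and $C$ from Lemma 4. By part (a) of that lemma, for regular $i$,
$$y_i(\theta,\zeta,s^*)=y_i(\theta,\zeta,s^C)+d_i\,g_i\cdot(s^*-s^C). \tag{18}$$
By part (b), $|g_i\cdot(s^*-s^C)|\le1/(2R)$ outside a set of $\mu$-measure $2Rq^{-1/20}\le1/(16R)$. Together with Lemma 3, this gives (17). So some move $(i,\eta,x,U)$ outside $C$ is fatal.

By part (c) and (15), $s^*_{J_i}=\eta x$ and $s^*_\pi=\eta\tau$. Then
$$\begin{aligned}
s^*_\pi f_\pi(\theta,s^*)&=\tau\eta\,y_i(\theta,\zeta,s^C)+\tau\eta\,d_i\,g_i\cdot(s^*-s^C)+\tau\,h_{J_i}\cdot x\\
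&\le-\frac{d_i}{2R}+\Big(\tau d_i\,g_i\cdot v^i+\frac{d_i}{4R}\Big)+\tau\,h_{J_i}\cdot\tilde v_{J_i}\\
&=d_i\Big(-\frac1{4R}+\tau\,g_i\cdot(v^i-\tilde v)\Big)\ \le\ 0 .
\end{aligned}$$
The first line uses (8) and (18). The second uses (16), part (c), and (15). The third uses (7) and $\|v^i-\tilde v\|\le q^{-1/5}$. This contradicts $\mathrm{sign}f(\theta,s^*)=s^*$.

Hence $P[s^*\in A']\le2e^{-\ell^3}$. On the other hand, (1) and Lemmas 2 and 3 give
$$P[s^*\in A']\ge\frac{e^{-2\ell^2}}{32R}-Me^{-\ell^4}.$$
These bounds are incompatible for large $q$, so (1) is false. Summing over the $q^{O(1)}$ parts of Step 1 proves the theorem. □
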